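\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\mx}{mx}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The Exact Ground State Energy of the $L$-Distance Minimum Dominating Set Problem on Random Regular Graphs at Large $L$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cavity method has been used to estimate the size of a minimum $L$-distance dominating set of a random regular graph, by locating the zero of the replica symmetric entropy. We determine the true ground state energy density for every fixed degree $d\ge3$ and every fixed $L\ge L_0(d)$. It is given by a one-step replica symmetry breaking formula, which we reduce to an explicit recursion in two variables. With $B=d(d-1)^L/(d-2)$, the density is $(\ln B-2\ln\ln B+o(1))/B$ as $L\to\infty$. The replica symmetric value is strictly too small, but only by $\exp[-(1-2/d+o(1))\ln^2B]$. The proof does not use large degree and applies to random cubic graphs.\\\\
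\textbf{Keywords:} $L$-distance dominating set, random regular graph, belief propagation, replica symmetry breaking, second moment method.
\end{abstract}

\section{Introduction}

The cavity method treats an optimization problem on a sparse random graph as a spin model and reads the optimum off its low temperature thermodynamics. In the replica symmetric (RS) form of the method, one follows a fixed point of belief propagation (BP) down to the energy at which its entropy vanishes. In the form with one step of replica symmetry breaking (1RSB), one counts clusters of solutions instead \cite{MP}. Neither calculation shows that solutions of the predicted energy exist.

A vertex set $S$ of a graph $G$ is an \emph{$L$-distance dominating set} if every vertex lies within distance $L$ of $S$. Let $\gamma_L(G)$ be the least size of such a set, and let $G_{n,d}$ be the random $d$-regular graph on $n$ vertices. Habibulla \cite{H20} set up the RS theory of $\gamma_L(G_{n,d})$, following work on $L=1$ \cite{ZHZ,H17} and $L=2$ \cite{HQ}. He found that the canonical BP iteration often stops converging before the entropy vanishes, and he used a microcanonical iteration to estimate the ground state energy for $L\le3$. We find the true value for all large $L$.

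Put $k=d-1$ and $B=dk^L/(k-1)$. Up to a bounded term, $B$ is the volume of a ball of radius $L$. For $p>0$ let $a_0=p$, $b_0=0$ and
\begin{equation}\label{ab}
b_{i+1}=(a_i+a_i^k-b_i^k)^{1/k},\qquad a_{i+1}=b_{i+1}+a_i^k-b_i^k .
\end{equation}
Define
\begin{align*}
\lambda&=\frac{b_L-a_{L-1}}{a_L^k},& Z&=\sum_{i=1}^L(b_i^d-a_{i-1}^d)+\lambda a_L^d,\\
\hat\lambda&=\frac{b_L-a_{L-1}}{a_L^k-b_L^k},& \hat Z&=\sum_{i=1}^L(b_i^d-a_{i-1}^d)+\hat\lambda\sum_{i=0}^L(a_i^d-b_i^d).
\end{align*}
We shall see that $\lambda$ and $\hat\lambda$ are strictly decreasing in $p$. The RS and 1RSB free energy densities are
\[
f(\beta)=\frac{d-2}{2\beta}\ln Z\ \text{ at }\lambda=e^{-\beta},\qquad
\hat f(\beta)=\frac{d-2}{2\beta}\ln\hat Z\ \text{ at }\hat\lambda=e^{-\beta}.
\]
Let $e_{\rm RS}$ and $e_*$ be the maxima of $f$ and $\hat f$ over $\frac12\ln^2B\le\beta\le2\ln^2B$. The number $e_{\rm RS}$ is the zero entropy prediction of \cite{H20}, written in other coordinates.

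\begin{theorem}\label{main}
For every $d\ge3$ there is $L_0(d)$ such that, for every fixed $L\ge L_0(d)$,
\[
\gamma_L(G_{n,d})/n\longrightarrow e_*\qquad\text{in probability as }n\to\infty .
\]
As $L\to\infty$ with $d$ fixed,
\begin{equation}\label{asym}
e_*=\frac{\ln B-2\ln\ln B+O(L^{-1}\ln L)}{B},\qquad
e_*-e_{\rm RS}=\exp\Big[-\Big(1-\frac2d\Big)\ln^2B+O(L\ln L)\Big].
\end{equation}
\end{theorem}

The lower bound $e_{\rm RS}$ is the usual first moment bound, and a random choice of vertices gives an upper bound of about $(\ln B+1)/B$. Duckworth and Mans \cite{DM} obtained upper bounds from greedy algorithms; see also \cite{HW}. For $L=1$ and $d\to\infty$ the leading term is due to Alon and Wormald \cite{AW}. A second term of the form $-2\ln\ln B$ is known for ordinary domination in dense random graphs \cite{GLS}.

The closest work in method is that of Ding, Sly and Sun \cite{DSS}, who proved the 1RSB formula for independent sets at large degree. A recent preprint extends their formula to $d\ge20$ \cite{IR}. We take from \cite{DSS} the plan of coarsening solutions into clusters and computing two moments of the number of clusters. The final use of concentration follows Frieze \cite{F}.

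Here the degree is fixed, and the number of spin states grows with $L$. Two observations make this tractable. First, in a suitable order on the messages, the cavity rule is a maximum followed by a cyclic shift. Second, the two-replica equations for clusters need not be solved. We prove a strict second moment inequality for the dominating sets themselves, and transfer it to clusters with no loss in the exponent.

Section 2 solves the RS equation and proves \eqref{asym}. Section 3 treats pairs of dominating sets. Section 4 relates dominating sets to fixed points of warning propagation. Section 5 counts these fixed points and proves the limit. Section 6 discusses the result.

\paragraph{Conventions.} Constants $c,C>0$ depend only on $d$, and $L$ is large. A quantity is \emph{small} if it is $O(e^{-cL})$ and \emph{negligible} if it is $O(e^{-cL^2})$. The letters $\eta$ and $\eps$ denote small and negligible quantities, which may change from line to line. We write $a\approx b$ for $a=(1+\eta)b$. From now on $o(\cdot)$ and ``with high probability'' refer to $n\to\infty$, and $\|\cdot\|$ is the $\ell^1$ norm. ``Dominating'' always means at distance $L$.

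We work in the configuration model, which is simple with probability bounded away from zero. We use Azuma's inequality in the following form \cite{W}: if switching two edges changes a function by at most $D$, then a deviation $t$ from its mean has probability at most $2e^{-ct^2/(nD^2)}$. Linearly many cycles of bounded length occur with superexponentially small probability, so we disregard the $o(n)$ vertices near such cycles.

\section{Replica symmetry}

\subsection{Messages}

Order the integers of $[-L,L]$ by
\[
0\prec1\prec-1\prec2\prec-2\prec\dots\prec L\prec-L,
\]
and write $\mx$ for the maximum in this order. The function $\mx$ is nondecreasing in each argument for the usual order, and $\mx(t,u)\le0$ exactly when $t+u\le0$.

Let $S$ be a dominating set, and call its elements \emph{points}. The \emph{branch} of a directed edge $i\to j$ is the part of the universal cover on the side of $i$, rooted at $i$. If the points of the branch cover all of it, the \emph{message} $X(i\to j)$ is $L$ minus the depth of the nearest point. Otherwise it is $-s$, where $s-1$ is the largest depth of an uncovered vertex. In the second case, the points of the branch cannot cover a vertex more than $s-2$ steps beyond its root. This gives two rules.
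\begin{itemize}
\item[(R1)] A point sends $L$ along all its edges.
\item[(R2)] At any other vertex the $\mx$ of the $d$ inputs is positive, and each output equals the $\mx$ of the other $k$ inputs minus one.
\end{itemize}
Under these rules the two messages on an edge have nonnegative sum. An assignment of messages to all directed edges is a \emph{field}.

\begin{lemma}\label{trace}
Let $X,X'$ be fields in which each message other than $L$ is the $\mx$ of the $k$ preceding messages minus one. If $X(e)>X'(e)$, then $e$ ends a nonbacktracking path of at most $2L+1$ edges, all with $X>X'$, whose first edge has $X=L$.
\end{lemma}
\begin{proof}
Suppose $X(e)\ne L$, and let $u=\mx(X(e)+1,X'(e)+1)$. Then $u>0$ if it comes from $X$, and $u<0$ if it comes from $X'$. Step back to an edge that carries $u$ in that field. The other field has a value $\prec u$ there, so again $X>X'$. At the next step a positive $u$ is replaced by $u+1$, and a negative $u$ by $u+1$ or a positive number. So $u$ increases until we meet $X=L$.
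\end{proof}

Consider any field obeying (R1) and (R2). Its points dominate, because a positive message can be followed back to a point. By Lemma \ref{trace} the points determine the field. So such fields correspond bijectively to dominating sets.

\subsection{The belief propagation equation}

The \emph{state} of a half-edge is $\tau=(t,s)$, where $t$ is its input and $s$ its output. Put $\bar\tau=(s,t)$. The \emph{star} of a vertex is the list of its $d$ states. A field has an empirical star law $\nu$, which we symmetrize over the $d$ positions. Its marginal $\pi_\nu$, the \emph{edge law}, is invariant under $\tau\mapsto\bar\tau$. Give a star the weight $w=\lambda$ at a point and $w=1$ elsewhere. By Stirling's formula, the expected total weight of the fields with law $\nu$ is $\exp[nF(\nu)+o(n)]$, where
\[
F(\nu)=H(\nu)-\tfrac d2H(\pi_\nu)+\E_\nu\ln w
\]
and $H$ is the Shannon entropy. The same holds for pairs of dominating sets, with pairs of messages and product weights. Each $\nu$ defines a Markov chain of stars on the $d$-regular tree.

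\begin{lemma}\label{bp}
Consider one or two replicas, and multiply $w$ by $e^{\theta}$, where $\theta$ is a symmetric function of the star. Every local maximizer of $F$ has the form
\[
\nu(\tau_1,\dots,\tau_d)=we^\theta\prod_i M(\tau_i)/Z',\qquad \pi_\nu(\tau)=M(\tau)M(\bar\tau)/Z',
\]
with $M>0$. Changing $s$ changes $\ln M(t,s)$ by at most $C^L\|\theta\|_\infty$.
\end{lemma}
\begin{proof}
Suppose that $\nu$ misses an allowed star. That star occurs in some dominating set of the tree, since every message has an admissible list of inputs. Sample the tree chain of $\nu$, insert a large ball of that set, and occupy a surrounding annulus of width $2L+1$. By Lemma \ref{trace} only finitely many stars change.

Add $\zeta$ times the resulting change in star counts to $\nu$. The edges whose states lie outside the support of $\pi_\nu$ form a finite forest, and the stars at their ends lie outside the support of $\nu$. So there are more new stars than new edges. Hence $F$ increases by at least $\zeta\ln(1/\zeta)-O(\zeta)$ as $\zeta\to0$, a contradiction.

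The Lagrange conditions now give the stated form, with $M=\sqrt{\pi_\nu}\,e^{a}$ for an antisymmetric multiplier $a$. We rescale $M$ to make the two normalizations equal. Taking the marginal of $\nu$ gives the BP equation, which expresses $M(t,s)$ as a sum over the $k$ preceding states. Iterate it $2L+3$ times. The admissible messages directed towards the root do not depend on $s$. By Lemma \ref{trace}, neither do the messages directed away from the root at the bottom level. So $s$ enters only through $\theta$.
\end{proof}

For one replica and $\theta=0$ we get $M(t,s)=q(t)$. Put $a_i=q[-i,i]$ and $b_i=q[-i+1,i]$, where $q[\cdot,\cdot]$ is the mass of an interval. The BP equation becomes
\begin{equation}\label{q}
q(i)=b_{i+1}^k-a_i^k,\quad q(-i-1)=a_i^k-b_i^k\quad(0\le i<L),\qquad q(L)=\lambda a_L^k .
\end{equation}
Summing these equations gives \eqref{ab} with $p=q(0)$. The star and edge laws are
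\[
\mu=w\prod_iq(t_i)/Z,\qquad \pi(t,s)=\one\{t+s\ge0\}\,q(t)q(s)/Z .
\]
The density of points is $\rho=\lambda a_L^d/Z$, and $\Phi:=F(\mu)=(1-d/2)\ln Z$.

Let $\alpha_i=\ln(a_i/b_i)$ and $\xi_i=\ln(b_i/a_{i-1})$. Then $e^{k\xi_1}=1+p^{1-k}$ and $e^{\alpha_1}=1+p^{k-1}e^{-\xi_1}$. For $i\ge1$,
\begin{equation}\label{shoot}
\begin{gathered}
e^{\alpha_{i+1}}-1=a_i^{k-1}(1-e^{-k\alpha_i})e^{-\xi_{i+1}},\qquad
e^{k\xi_{i+1}}-1=b_i^{1-k}e^{-k\alpha_i}(1-e^{-\xi_i}),\\
b_i^{k-1}=e^{-\xi_i}+e^{\alpha_i}-1 .
\end{gathered}
\end{equation}
Also $b_{i+1}^k=a_i+a_i^k(1-e^{-k\alpha_i})$. By induction, $a_i,b_i,\alpha_i$ increase with $p$, while $\xi_i$ decreases, and $\partial\ln b_i/\partial\ln p\ge k^{-i}$. Since $\lambda=b_L^{1-k}e^{-k\alpha_L}(1-e^{-\xi_L})$ and $\hat\lambda=\lambda/(1-e^{-k\alpha_L})$,
\begin{equation}\label{mono}
\partial\ln\lambda/\partial\ln p\le-k^{-L},\qquad \partial\ln\hat\lambda/\partial\ln p\le-k^{-L}.
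\end{equation}
Thus \eqref{q} has exactly one positive solution for each $\lambda$. It follows that $\Phi=\max F$ and $\partial\Phi/\partial\ln\lambda=\rho$.

Solving \eqref{q} successively for $q(1),q(-1),q(2),\dots$ takes $2L$ steps, each $C$-Lipschitz in logarithmic coordinates. Together with \eqref{mono}, this gives a stability property:
\begin{equation}\label{stab}
\text{if $\tilde q$ solves \eqref{q} up to factors $e^{\pm\delta}$, then $|\ln(\tilde q/q)|\le C^L\delta$.}
\end{equation}

\subsection{Thermodynamic quantities}

\begin{lemma}\label{est}
Let $p=e^{-x/d}$ with $\ln B-3\ln L\le x\le3\ln B$, and put $y=x/d$.
\begin{itemize}
\item[(a)] For $1\le i\le L/2+1$, the number $\alpha_ie^{\xi_i}$ is small, $\xi_i\approx(k-1)yk^{-i}$, and $a_i\approx b_i\approx\exp(-yk^{-i})$.
\item[(b)] For $L/2\le i\le L$, we have $\alpha_i\approx k^{i-1}e^{-x}$, $b_i^{k-1}\approx e^{\alpha_i}$, and $\xi_i\approx(k-1)yk^{-i}b_i^{-d}$.
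\item[(c)] $\lambda\approx(x/B)\exp(-Be^{-x})$, $Z\approx1$, and $\rho\approx x/B$.
\item[(d)] Let $\varphi(z)=z\ln(e\lambda/z)-e^{-Bz}$. Its maximizer is $\rho+\eta/B$, and $\Phi=\max\varphi+\eta/B$.
\end{itemize}
\end{lemma}
\begin{proof}
While $\delta=\alpha_ie^{\xi_i}$ is small, \eqref{shoot} gives
\[
k\xi_{i+1}=\xi_i(1+O(\delta)),\qquad \alpha_{i+1}=k\alpha_ie^{-\xi_i-\xi_{i+1}}(1+O(\delta)).
\]
Starting from $k\xi_1\approx(k-1)y$, induction gives the formula for $\xi_i$ and $\alpha_ie^{\xi_i}\approx k^{i-1}\exp(-x+2yk^{1-i})$. This is small for $i\le L/2+1$, because $d\ge3$. That proves (a).

When $\xi_i$ is small, \eqref{shoot} gives $\alpha_{i+1}=k\alpha_i(1+O(\xi_i))$ and $k\xi_{i+1}=\xi_ie^{-d\alpha_i}(1+O(\xi_i))$. As $\alpha_i\le CL^3$, this proves (b). Substitution gives the formula for $\lambda$ and $\lambda a_L^d\approx x/B$. In $Z$, the terms with $i\le L/2$ telescope to $1+\eta$, and the others are $O(Lk^{-i})$. This proves (c).

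The equation $\varphi'(z)=0$ reads $\lambda=z\exp(-Be^{-Bz})$, so by (c) its root is $\rho+\eta/B$. Hence $\Phi$ and $\max\varphi$ have the same derivative in $\ln\lambda$, up to $\eta/B$. At $x=3\ln B$ both equal $\lambda+\eta/B$. For $\Phi$ this follows from Harris's inequality, which puts the partition function between $(1+\lambda)^n(1-CB^{-3})^ne^{o(n)}$ and $(1+\lambda)^n$. Integrating over an interval of length $O(L^3)$ proves (d).
\end{proof}

We shall often use the following consequences, valid for $0\le i\le L$ and all $t$:
\begin{gather}
q[0,i]\approx\exp(-xk^{-i}/d),\qquad q(i)\le CLk^{-i},\label{plus}\\
\ln q(t)=-\sgn(t)\,k^{|t|}e^{-x}/(k-1)+O(L).\label{logq}
\end{gather}

The same $q$ describes the clusters. Let $\sigma(t)=t-1$ for $t>-L$, and $\sigma(-L)=L$. A \emph{warning field} is a field in which every message is $\sigma$ of the $\mx$ of the $k$ preceding ones. The \emph{energy} of a field is
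\[
E(X)=\#\{\text{vertices whose inputs have }\mx\le0\}-\#\{\text{edges whose messages have negative sum}\}.
\]
For all $t$ and $u$,
\begin{equation}\label{id}
\one\{\mx(t,u)\le0\}=\one\{t+\sigma(u)<0\}+\one\{u=-L\}.
\end{equation}
By \eqref{q} and \eqref{id}, the following are a law on warning stars and its edge law:
\[
\hat\mu(t_1,\dots,t_d)=\hat\lambda^{\one\{\mx_i t_i\le0\}}\prod_iq(t_i)/\hat Z,\qquad
\hat\pi(t,s)=\hat\lambda^{\one\{t+s<0\}}q(t)q(s)/\hat Z .
\]
Put $\hat\Phi=(1-d/2)\ln\hat Z$, and let $\hat e$ be the energy per vertex under $\hat\mu$. The logarithm of the star normalization, minus $d/2$ times that of the edge normalization, is stationary in $q$. Therefore $\partial\hat\Phi/\partial\ln\hat\lambda=\hat e$.

\begin{proof}[Proof of \eqref{asym}]
Let $\beta=-\ln\lambda$ and $\hat\beta=-\ln\hat\lambda$ be of order $L^2$. By Lemma \ref{est}, $Be^{-x}=\beta+O(L)$. So
\[
\kappa:=e^{-k\alpha_L}=\exp[-(1-2/d)\beta+O(L)]
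\]
is negligible, and $\beta-\hat\beta\approx\kappa$. Since $q(-L)\approx a_L$ and $a_L^{k-1}\approx1/\kappa$,
\[
\hat Z-Z=\hat\lambda\sum_{t+s<0}q(t)q(s)\approx\lambda a_L^2\approx\rho\kappa .
\]
At a common inverse temperature we therefore have $\hat\Phi-\Phi\approx-\frac d2\rho\kappa$, that is,
\begin{equation}\label{gap}
\hat f(\beta)-f(\beta)=\exp[-(1-2/d)\beta+O(L)].
\end{equation}

Call a star \emph{strong} if all its inputs are $-L$, \emph{plain} if it obeys (R2), and \emph{free} otherwise. Strong and plain stars are the same in the two models. A free star has a state with negative sum, or a state $(t,L)$ with $t\ne-L$. These states have negligible probability, by \eqref{logq} and the estimate for $\hat Z-Z$. Hence $\|\mu-\hat\mu\|$ and $\hat e-\rho$ are negligible.

Now $\beta^2f'=\Phi+\beta\rho$ is the RS entropy, and similarly $\beta^2\hat f'=\hat\Phi+\beta\hat e$. By Lemma \ref{est}, both equal $[x\ln(eB/x)-Be^{-x}+\eta]/B$. This is positive at $\beta=\frac12\ln^2B$ and negative at $\beta=2\ln^2B$. So both maxima are interior, and $e_{\rm RS}=\rho$ and $e_*=\hat e$ at the respective maximizers. At either maximizer $Be^{-x}=x\ln(eB/x)+\eta$. Thus $x=\ln B-2\ln\ln B+O(L^{-1}\ln L)$ and $\beta=\ln^2B+O(L\ln L)$. Finally, $e_*-e_{\rm RS}$ lies between the values of \eqref{gap} at the two maximizers.
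\end{proof}

From now on $p$ is fixed at a maximizer of $\hat f$, and all the quantities above refer to this $p$. In particular,
\begin{equation}\label{zero}
\hat\Phi+\hat\beta e_*=0,\qquad \hat e=e_*=\rho+\eps,\qquad \Phi+\beta\rho=\eps,\qquad \rho\ln(e/\rho)=e^{-B\rho}+\eta/B .
\end{equation}

\section{Solving the belief propagation equation for two replicas}

\subsection{Microcanonical ensemble}

Fix vertex sets $S_1,S_2$ of densities $\rho_1,\rho_2$ with $|B\rho_i-x|\le0.01$. Let $\rho_{12}$ be the density of their union. We bound the probability that both sets dominate.

Write $N_m(S)$ for the set of vertices within distance $m$ of $S$, and put $r=\lfloor L/100\rfloor$. Explore $N_r(S_1\cup S_2)$ breadth first. A \emph{collision} is a pairing with a half-edge of a vertex already discovered. Let $jn$ be the number of collisions. There are at most $Cn\rho k^r$ pairings, and each is a collision with conditional probability at most $C\rho k^r$. So
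\begin{equation}\label{coll}
\E\,B^{0.95jn}\le\exp(n\eta/B).
\end{equation}

Take offsets $o_1,o_2\in\{0,\dots,r,\infty\}$ and a radius $R\in\{L-r,L-2r\}$. Put $U_m=N_{m-o_1}(S_1)\cup N_{m-o_2}(S_2)$, where a negative radius gives the empty set. A half-edge is \emph{empty} if its vertex is outside $U_R$ and no nonbacktracking walk of length at most $L-R$ that starts with it meets $U_R$. Put
\[
y(o_1,o_2)=\exp\big[-k^{L-r}|U_r|/(dn)\big].
\]

\begin{lemma}\label{conc}
With probability at least $1-\exp(-nB^{-0.996})$, the following holds for all offsets, both radii and $1\le i\le d$. Among the sets of $i$ half-edges at a common vertex, the fraction that are entirely empty is $(1+\eta)y(o_1,o_2)^i+O(B^{-0.4})$.
\end{lemma}
\begin{proof}
Explore $U_0,U_1,\dots$ in turn. By binomial domination, there are at most $n(C\rho^2k^{2m}+B^{-0.995})$ collisions up to step $m$, except with probability $\exp(-nB^{-0.995})$. Up to errors of this order, $U_m$ has $(k-1)|U_m|$ unpaired half-edges and $|U_{m+1}|=k|U_m|$. Hence
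\[
k^{L-R}|U_R|/n=k^{L-r}|U_r|/n+\eta .
\]
Condition on the exploration of $U_R$, whose density is small. A half-edge outside $U_R$ is empty when $1+k+\dots+k^{L-R-1}$ successive pairings all avoid $U_R$. So the conditional mean of the fraction is $(1+\eta)y^i$. A switching changes the count by at most $Ck^{2r}$, and Azuma's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{cost}
Let $\mathcal E$ be an event that specifies $j$ and the sizes of $N_r(S_1)$, $N_r(S_2)$ and $N_r(S_1\cup S_2)$. Then
\[
\Pp(\mathcal E,\ S_1\text{ and }S_2\text{ dominate})\le\Pp(\mathcal E)\,e^{-n(I-\eta/B)}+\exp(-nB^{-0.999}),
\]
where $I=e^{-B\rho_1}+\big(e^{-B\rho_2}-e^{-B(\rho_{12}-2j/3)}\big)_+$.
\end{lemma}
\begin{proof}
Put $y_1=y(0,\infty)$, $y_2=y(\infty,0)$, $y_{12}=y(0,0)$ and $y=\max(y_1,y_2)$. Then $y_i^d\ge e^{-B\rho_i}$. A collision removes at most $2/d$ of a ball from the exploration, so $y_{12}^d\le(1+\eta)e^{-B(\rho_{12}-2j/3)}$. As $y_{12}\le\min(y_1,y_2)$, it suffices to obtain the rate $I'=(1-\eta)(y_1^d+y_2^d-y_{12}^d)$.

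Let $Y$ be the number of vertices left uncovered by $S_1$ or by $S_2$. Put $V(z)=\E[z^Y;\mathcal E]$ for $0\le z\le1$. We may assume $V(0)\ge\exp(-nB^{-0.999})$. The graphs satisfying Lemma \ref{conc} then contribute a fraction $1-o(1)$ of $V(z)$, uniformly in $z$. The case $i=d$, $Y=0$ of that lemma shows that $y$ is small.

In such a graph, \emph{mark} all vertices of $N_{L-2r}(S_1\cup S_2)$. Also, for each $i$ and each vertex with exactly $k$ empty half-edges with respect to $S_i$ and $R=L-2r$, mark a shortest path from that vertex to $S_i$. These paths have total density at most $CL(y^k+B^{-0.4})=\eta y$. Every vertex covered by $S_i$ has either a marked path to $S_i$ of length at most $L$, or two such paths that meet only at their start. So deleting an edge with unmarked ends uncovers nothing. Deleting the edges at an unmarked vertex uncovers only that vertex.

Let $P_1$ and $P_2$ be the sets of empty half-edges for $R=L-r$ and the offsets $(0,r)$ and $(r,0)$. Their intersection is the set for the offsets $(0,0)$. Their edges avoid $N_{L-2r}(S_1\cup S_2)$. After we discard those that touch a marked path, the three sets have densities $y_1,y_2,y_{12}$, up to $\eta y$.

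Choose an unmarked vertex $v$ and half-edges $h_1,\dots,h_d$, all in $P_1$ or all in $P_2$. Require these $d+1$ objects to be at mutual distance more than $3L$. There are at least $n(dn)^dI'$ choices. For each $i$, pair the $i$th half-edge of $v$ with the partner of $h_i$, and pair the former partner of that half-edge with $h_i$. The new graph lies in $\mathcal E$, the vertex $v$ is uncovered, and $Y$ has grown by at most one. The old graph can be recovered from the new one, $v$ and the $h_i$. Double counting gives
\[
(1-o(1))\,nI'\,zV(z)\le\E[Yz^Y;\mathcal E]=zV'(z).
\]
Now integrate $V'/V$ from $0$ to $1$.
\end{proof}

\subsection{Canonical ensemble}

Equation \eqref{q} defines a branching chain. A parent with value $t$ has $k$ children with independent values of law proportional to $q$. They are conditioned on $\mx=t+1$ if $t<L$, and are unconditioned if $t=L$. Let $K$ be the kernel from a parent to one fixed child. Write $q_J$ for $q$ conditioned on $J$, and put $\ell=\lceil3\log_kL\rceil$.

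\begin{lemma}\label{chain}
(a) There is $m=O(\ln L)$ such that $k^m\|K^m(t,\cdot)-q_{[0,L]}\|^2\le1/L$ for all $t$.

(b) For a law $\varpi$ on $[-L,L]$, let $N(\varpi)$ be the largest $\varpi$-mean in a fixed finite family of nonnegative functions. Suppose that
\begin{equation}\label{sub}
N(\varpi)\le\eta+(1+\eta)\,\E\Big[\prod_{i=1}^k(1+N(\varpi_i))-1\Big]
\end{equation}
whenever the children of a parent of law $\varpi$ have law at most $(1+\eta)\E[\varpi_1\otimes\dots\otimes\varpi_k]$, a mixture of product laws. If $N(q_{[-\ell,L]})$ is small, then $N(\delta_t)$ is small for every $t$.
\end{lemma}
\begin{proof}
Call a child of $t$ \emph{fresh} if its value is nonnegative and differs from $\sigma^{-1}(t)$. Given the positions and values of the other children, the fresh ones are independent with a law of the form $q_{[0,i]}$. Let $n(t)\le k$ be the mean number of children that are not fresh. For $i=|\sigma^{-1}(t)|\ge1$ we have $n(t)\le1+C(\xi_i+\alpha_1+\dots+\alpha_i)$. By Lemma \ref{est}, this is at most $1+L^{-2}$ for all but $O(\ln L)$ values of $t$. Hence
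\begin{equation}\label{prod}
\prod_t\max(1,n(t))\le L^C .
\end{equation}

(a) Follow one line of descent for $m=O(\ln L)$ steps. If $|t|\le L/2$, a negative child other than $t+1$ has small probability. Apart from such steps, no value repeats before the first fresh step. By \eqref{prod}, the first $i$ steps contain no fresh one with probability at most $L^Ck^{-i}+\eta$.

By \eqref{plus}, $q[0,i+1]^k-p^k\approx q[0,i]$. So a parent of law $q_{[0,i]}$ has a child whose law is within $\eta$ of $q_{[0,\min(i+1,L)]}$. Also $\|q_{[0,i]}-q_{[0,L]}\|\le CLk^{-i}$. Summing over the time of the first fresh step bounds the distance in (a) by $mL^Ck^{-m}+\eta$, with $C$ independent of $m$. Take $m$ to be a large multiple of $\ln L$.

(b) For $i<\ell$, a parent of law $q_{[-i,i]}$ has children of law at most $(a_{i+1}^k/a_i)\,q_{[-i-1,i+1]}^{\otimes k}$, and $a_{i+1}^k\approx a_i$. Apply \eqref{sub} for $i=\ell-1,\dots,0$. This loses a factor at most $(2k)^\ell\le L^C$, so every $N(q_{[-i,i]})$ with $i\le\ell$ is small. It follows that $N(q_{[0,i]})$ is small for all $0\le i\le L$.

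Now take the values in the order $0,-1,\dots,-L,L,L-1,\dots,1$. For $t\ne0$, every child that is not fresh has an earlier value. Let $N_0$ be the maximum of $N(\delta_u)$ over earlier $u$. While $N_0\le L^{-2}$, inequality \eqref{sub} gives $N(\delta_t)\le\eta+(1+1/L)n(t)N_0$. The claim follows from \eqref{prod}.
\end{proof}

Let $\mathcal D$ be the set of two-replica star laws for which $|B\rho_i-x|\le0.01$ and the density $\omega$ of $S_1\cap S_2$ is at most $\rho/2$.

\begin{proposition}\label{growth}
For $\nu\in\mathcal D$ we have $F(\nu)\le2\Phi-C^{-L}\|\nu-\mu\otimes\mu\|^2$. For one replica with $|B\rho_1-x|\le0.01$ we have $F(\nu)\le\Phi-C^{-L}\|\nu-\mu\|^2$.
\end{proposition}
\begin{proof}
The second claim is the first one for $\nu\otimes\mu$. Let $\theta$ be symmetric with $\|\theta\|_\infty\le C_0^{-L}$, where $C_0$ is large. Let $\nu_\theta$ maximize $F(\nu)+\E_\nu\theta$ on $\mathcal D$. We show that
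\begin{equation}\label{resp}
\|\nu_\theta-\mu\otimes\mu\|\le C^L\|\theta\|_\infty .
\end{equation}
The case $\theta=0$ gives $F\le2\Phi$ on $\mathcal D$. The general case then gives
\[
F(\nu)+\langle\theta,\nu-\mu\otimes\mu\rangle\le2\Phi+C^L\|\theta\|_\infty^2 .
\]
The proposition follows on taking $\theta=C_1^{-L}\|\nu-\mu\otimes\mu\|\sgn(\nu-\mu\otimes\mu)$ with $C_1$ large.

\emph{Step 1: the maximizer is interior.} We have $F(\nu_\theta)\ge2\Phi-\eta/B$. For uniformly chosen sets $S_1,S_2$, the bound \eqref{coll} also holds with $\omega$ in place of $j$. By Lemma \ref{cost}, the expected weight of the pairs with given $\rho_1,\rho_2,\omega,j$ has exponent either below $-\frac12B^{-0.999}$ or at most
\[
\varphi(\rho_1)+\varphi(\rho_2)-0.95(\omega+j)\ln B+\min\big(e^{-B\rho_2},e^{-B(\rho_1+\rho_2-\omega-2j/3)}\big)+\eta/B .
\]
By \eqref{zero}, the minimum is at most $1.02\rho\ln B$. So $\omega+j\ge1.1\rho$ makes the exponent too low. Otherwise $\omega+2j/3\le0.9\rho$, and the minimum is $\eta/B$. Since $\varphi''(z)\le-1/z$, an exponent of $2\Phi-\eta/B$ requires that $\omega$, $j$ and $|\rho_i-\rho|$ all be at most $\eta/B$. Thus the constraints of $\mathcal D$ are inactive, and Lemma \ref{bp} applies.

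Write $M(t,t')$ for the value of $M$ at inputs $(t,t')$ and outputs $(L,L)$. Put $h(t,t')=M(t,t')/(q(t)q(t'))$. With $\delta=C^L\|\theta\|_\infty$, which is small, the BP equation is
\begin{equation}\label{h}
h(t,t')=e^{O(\delta)}\,\E\prod_{i=1}^kh(t_i,t_i').
\end{equation}
Here the children of $t$ and those of $t'$ are independent.

\emph{Step 2: nonnegative messages.} By Step 1, there are configurations with law $\nu_\theta+o(1)$ that satisfy Lemma \ref{conc} and have $\omega+j\le\eta/B$. For them $y(o_1,o_2)\approx\exp[-x(k^{-o_1}+k^{-o_2})/d]$.

An edge with a negative message has marked ends, in the sense of the proof of Lemma \ref{cost}. Such edges therefore have small density. So do the messages larger than $r$. Apart from a set of small density, a half-edge has inputs $t\le o_1$ and $t'\le o_2$ exactly when it is empty. By \eqref{plus}, the law of the inputs $(t,t')$ is within $\eta$ of $q_{[0,L]}^{\otimes2}$.

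Let $M_+=\sum_{t,t'\ge0}M(t,t')$. All but a small fraction of the edges, and of the stars, involve only nonnegative messages and no point. Hence $M_+^2\approx Z'\approx M_+^d$, and so $M_+\approx1$. We conclude that
\begin{equation}\label{l1}
\sum_{t,t'\ge0}q(t)q(t')\,|h(t,t')-1|\le\eta .
\end{equation}

\emph{Step 3: row averages.} Consider the function $t\mapsto\sum_{t'\ge0}q(t')(1-h(t,t'))_+$. It satisfies \eqref{sub}. This follows from \eqref{h}, the inequality $(1-\prod h_i)_+\le\sum(1-h_i)_+$, and the fact that $K$ preserves $q_{[0,L]}$ up to $\eta$. By \eqref{l1} and Lemma \ref{chain}(b), the function is small for every $t$.

Put $R(t)=\sum_{t'\ge0}q(t')h(t,t')$ and $R^-(t)=\sum_{-\ell\le t'<0}q(t')h(t,t')$. A parent $\sigma(t)$ has a child equal to $t$, except with negligible probability. Single out one such child. In the second replica keep only two kinds of terms of \eqref{h}:
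\begin{itemize}
\item that child lies in $[0,L]$ and the others lie in $[1,L]$;
\item that child lies in $[-\ell,-1]$ and the others lie in $[\ell+1,L]$.
\end{itemize}
Both kinds give a nonnegative parent. Applying the lower bound just proved to the other children gives
\[
R(\sigma(t))\ge(1-\eta)\big[R(t)+L^{-C}R^-(t)\big].
\]
By \eqref{l1}, some $t_0$ has $R(t_0)\le1+\eta$. Since $\sigma$ is a single cycle, $R\le1+\eta$ and $R^-\le\eta$ everywhere. Hence $\sum_{t'\ge-\ell}q(t')|h(t,t')-1|$ is small for every $t$.

\emph{Step 4: all entries.} The family of functions $|h(t,\cdot)-1|$ satisfies \eqref{sub}, as one sees by conditioning on the children of $t$ in \eqref{h}. Lemma \ref{chain}(b) gives $h\approx1$ everywhere.

\emph{Step 5: contraction.} Let $\Delta$ be the largest value of
\[
|\ln h(t,t')-\ln h(u,t')-\ln h(t,u')+\ln h(u,u')| .
\]
Write $\ln h=g_1(t)+g_2(t')+g(t,t')$, with $g_1,g_2$ small and $|g|\le\Delta\le\eta$. Iterate \eqref{h} $m$ times, with $m$ as in Lemma \ref{chain}(a). The factors $e^{g_1}$ and $e^{g_2}$ tilt the two chains separately, by densities $1+O(k^m\eta)$. So, up to a function of $t$ plus a function of $t'$,
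\[
\ln h=k^m(K^m\otimes K^m)g+O(k^{2m}\eta\Delta+k^m\delta).
\]
Taking mixed differences gives $\Delta\le(C/L+\eta)\Delta+L^C\delta$, and so $\Delta\le L^C\delta$. Thus $M$ is a product, up to a factor $e^{O(L^C\delta)}$. After opposite rescalings, each of its two factors solves \eqref{q} to that accuracy. Now \eqref{stab} gives \eqref{resp}.
\end{proof}

\subsection{A gap in the overlap}

Call a dominating set \emph{standard} if its star law is within a negligible distance of $\mu$. Any fixed negligible tolerance may be used. By \eqref{zero}, the expected number of standard sets is at most $e^{\eps n}$.

\begin{lemma}\label{short}
Allow \emph{short} points, which cover only up to distance $L-1$. The expected number of covers with at most $(\rho+z)n$ points, $m$ of them short, is at most $\exp(\eps n+\beta zn-cL^2m)$.
\end{lemma}
\begin{proof}
Give a short point the weight $\lambda'=\lambda e^{\alpha_L}$. It acts as an unoccupied vertex with an extra input $L$, so Lemmas \ref{trace} and \ref{bp} still hold. The only change in \eqref{q} is that $q(L-1)=(1+\lambda')b_L^k-a_{L-1}^k$. This divides $b_L$ by a constant, and the proof of \eqref{mono} is unaffected. Since $\lambda'/\xi_L\approx e^{-k\alpha_L}$ is negligible, the unique solution and $\Phi$ change negligibly. The claim follows from \eqref{zero} and $\alpha_L\ge cL^2$.
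\end{proof}

\begin{proposition}\label{ogp}
Let $\delta_0=\exp(-L^{1.1})$. The expected number of standard sets $S$ for which some standard $S'$ has $\delta_0\rho n\le|S'\setminus S|\le0.6\rho n$ is at most $\exp(-ne^{-L^{1.2}})$.
\end{proposition}
\begin{proof}
Put $W=S'\setminus S$ and $|W|=\delta\rho n$.

\emph{Large $\delta$.} If $\delta\ge B^{-0.01}$, there are at most $B^{1.03\delta\rho n}$ choices of $S'$ given $S$. Apart from the harmless last term of Lemma \ref{cost}, the expected number of pairs has exponent at most
\[
1.03\,\delta\rho\ln B-0.95j\ln B-e^{-B\rho}\big(1-e^{-B(\delta\rho-2j/3)}\big)_++\eta/B ,
\]
by \eqref{zero} and \eqref{coll}. If $j\ge1.1\delta\rho$, the second term outweighs the first. Otherwise the third term has size at least $e^{-B\rho}(1-e^{-B\rho\delta/4})\ge1.5\,\delta\rho\ln B$. So the exponent is at most $-(c\delta-\eta)/B$. This settles the range $\delta\ge\eta_1$, for a suitable small $\eta_1\ge B^{-0.01}$.

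\emph{Cut edges.} Now let $\delta_0\le\delta\le\eta_1$. Put $g=\lfloor\frac19\log_kL\rfloor$, $Q=k^{g-1}$ and $s=L-g+1$. An edge is \emph{tight} if its messages sum to zero. It is a \emph{cut edge} if they are $\pm s$. The half-edge that sends $s$ is the \emph{supply half}, and the other is the \emph{demand half}. The \emph{targets} of a demand half are the vertices reached by following the messages $-s+1,\dots,-1$ backwards. They are the deepest uncovered vertices of its branch.

Fix $S$, all its stars, and $W$. Reveal every edge that is not a cut edge. Also reveal the cut edges on walks of length at most $g$ that start in $W$ and avoid $S$. The remaining cut edges form a uniform matching between supply and demand halves, of size between $\rho n/2$ and $L^C\rho n$. An unrevealed demand half is \emph{served} if each of its targets is within distance $L$ of $W$ along revealed edges.

Call a point \emph{regular} if all edges up to depth $3g$ around it are tight. By \eqref{logq}, at most $n\exp(-cL^{5/3})$ points are irregular. A regular point has $Q$ cut edges at depth $g$ in each direction, and no other point within distance $3g$. Two regular points are more than $4g$ apart. Call a direction at a regular point \emph{clean} if it contains no vertex of $W$ within distance $2g$. Each vertex of $W$ spoils at most one direction. So at least $|W|/2$ regular points $v\in S\setminus S'$ have a clean direction.

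Let $e$ be one of the $Q$ cut edges in such a direction. It is unrevealed, and we claim that it is served. A target $z$ of $e$ has a path of length at most $L$ to $S'$. If this path crossed $e$, it would end within distance $2g$ of $v$, either at $v$ or in the clean direction. That is impossible. So the path stays in the branch, where no point of $S$ is within distance $L$ of $z$. It therefore avoids $S$ and ends in $W$. Every cut edge is joined to a point of $S$ by $g-1$ edges that are not cut edges. Hence the cut edges of the path lie among its last $g$ steps, and they are revealed. This proves the claim.

\emph{Few served halves.} Put $\vartheta=\eta_1^{1/4}$, and suppose that at most $\vartheta\rho n$ halves are served. The probability that $Q|W|/2$ given supply halves are all matched to served ones is at most
\[
(2\vartheta)^{Q|W|/2}\le\exp(-c|W|L^{10/9}).
\]
There are at most $\exp(C|W|L^{1.1})$ choices of $W$, the points and the directions. The contribution of this case is within the stated bound.

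\emph{Many served halves.} We first need a local estimate. A vertex $z$ at distance exactly $L$ from $S$ has all its inputs in $\{0,1\}$. The $dk^\ell$ inputs $\ell$ levels further back lie in $[-\ell,\ell+1]$. Let $n_z$ be the number of them equal to $\ell+1$. In the tree chain of $\mu$,
\[
\E\big[L^{-n_z};\ \mathrm{dist}(z,S)=L\big]\le Z^{-1}\big(a_\ell+q(\ell+1)/L\big)^{dk^\ell}\le Ce^{-x}.
\]
By Azuma's inequality given the stars, $\sum_zL^{-n_z}\le L^C\rho n$ except with probability $\exp(-nC^{-L})$. This sum depends only on revealed edges, and we may assume the bound.

Suppose that more than $\vartheta\rho n$ halves are served. Choose $m=\lfloor\vartheta^3\rho n\rfloor$ points that each have $dQ$ unrevealed supply halves at depth $g$. With conditional probability at least $\exp(-CL^{10/9}m)$, all these halves are matched to served ones. The served halves so \emph{used} then form a uniform subset of relative size at most $u=dQ\vartheta^2$. Make the $m$ points short, and add $W$ to $S$.

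A vertex $z$ that is now uncovered is at distance $L$ from $S$. Follow the messages $1,2,\dots$ back from $z$ to the half-edges with input $s$. These half-edges are determined by the revealed edges, there are at least $n_z$ of them, and all of them must be used. If there is only one, then $z$ is its target and is covered by $W$. So the expected number of uncovered vertices is at most
\[
\sum_zu^{\max(2,n_z)}\le(Lu)^2\sum_zL^{-n_z}\le L^C\eta_1\rho n .
\]
With probability at least $1/2$ there are at most twice as many, and we occupy them. The result is a cover with $m$ short points and at most $(1+L^C\eta_1)\rho n$ points in all. It arises from at most $\exp(L^C\eta_1\rho n)$ pairs $(S,W)$. Since $L^C\eta_1\rho n$ is much less than $m$, Lemma \ref{short} bounds the expected number of these pairs by $\exp(-cL^2m)$.
\end{proof}

\section{Warning propagation and the greedy algorithm}

\subsection{Warning propagation}

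A vertex of a field is \emph{defective} if its outputs violate the warning rule. The \emph{weight} of a field is
\[
\Omega(X)=\prod_v\hat\mu(\text{inputs of }v)\Big/\prod_e\hat\pi(\text{messages on }e)=\exp[-\hat\beta E(X)-n\hat\Phi].
\]
Weights of pairs are products. Let $S(X)$ be the set of vertices that are defective or not plain.

\begin{lemma}\label{comp}
The set $S(X)$ dominates. Restrict to fields with a negligible fraction of free or defective vertices. Then $X$ differs from the field of $S(X)$ on at most $\eps n$ edges, and each set comes from at most $e^{\eps n}$ fields.

Restrict further to sets, or pairs of sets, in the range of Proposition \ref{growth}. The expected total weight of the fields, or pairs of fields, with edge law $\pi'$ is at most $\exp[n(\eps-C^{-L}\|\pi'-\hat\pi\|^2)]$. For pairs, $\hat\pi$ is replaced by $\hat\pi\otimes\hat\pi$.
\end{lemma}
\begin{proof}
A positive message can be followed back to $S(X)$, so this set dominates. By Lemma \ref{trace}, the two fields agree at distance more than $2L+1$ from the free and defective vertices. This gives the bound on the number of fields, and also $\Omega(X)=\lambda^{|S(X)|}e^{-n\Phi+\eps n}$. Now apply Proposition \ref{growth}.
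\end{proof}

Lemma \ref{trace} has the following two-sided form.
\begin{itemize}
\item[(T)] If two warning fields $X,X'$ differ on $e$, then $e$ ends a nonbacktracking path of at most $4L+2$ differing edges whose first edge has $X=L$. If the tail of that edge is strong in $X$, then all $k$ preceding edges differ too.
\end{itemize}
Indeed, if $X(e)<X'(e)$, the lemma leads back to an edge with $X<X'=L$. Some preceding edge has $X>X'=-L$, and we apply the lemma again.

Call a vertex set \emph{spread} if its mutual distances exceed $11L$. Let $\spr(T)$ be the largest size of a spread subset of $T$.

\begin{lemma}\label{rare}
Consider the tree chain of $\hat\mu$.

(a) The laws of a branch given its top state $(t,s)$, for fixed $t$ and varying $s$, can be coupled to agree at all depths from $5L-1$ on, except with negligible probability.

(b) Let $\mathcal R$ be a set of states and let $z=\hat\pi(\mathcal R)+\hat\mu(\text{free})$. Any $m$ spread vertices all have a state in $\mathcal R$ with probability at most $(C^Lz)^m$.

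(c) Join such vertices when their distance is at most $11L$, and let $T$ be the component of the origin. Then $\Pp(\spr(T)\ge m)\le(C^Lz)^m$ and $|T|\le C^L\spr(T)$.

The same statements hold for two independent replicas.
\end{lemma}
\begin{proof}
By \eqref{id}, the law of the upward messages in the branch does not depend on $s$. Use the same upward messages for all $s$, and compare with $s=-t$. By \eqref{logq}, $\hat\pi(t,-t)\ge C^{-L}$. So for $s=-t$, a free vertex occurs within depth $5L$ with probability at most $C^L\hat\mu(\text{free})$. A state in $\mathcal R$ occurs there with probability at most $C^L\hat\pi(\mathcal R)$. Only one input of a vertex can differ between the coupled fields, and $k\ge2$. By (T), a difference at depth $5L-1$ therefore requires a free vertex above it. This proves (a).

It also shows that, given any top state, a fixed vertex at depth $5L$ has a state in $\mathcal R$ with probability at most $C^Lz$. For (b), root the tree at one of the $m$ vertices and take the deepest of them. The branch rooted $5L$ levels above it contains none of the others. The Markov property and induction give (b).

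For (c), a maximal spread subset of $T$ comes within $11L$ of every vertex of $T$, so it is connected by steps of length at most $33L$. There are at most $C^{Lm}$ such connected sets of size $m$ near the origin.
\end{proof}

In the \emph{planted model} we fix warning stars with law $\hat\mu+o(1)$ and pair the half-edges uniformly, subject to matching states. Its local statistics converge to the tree chain of $\hat\mu$. The probability of an event in this model is the share of the first moment that comes from fields in the event.

Call a graph \emph{sparse} if every subgraph with $N\le n\exp(-L^{1.08})$ edges has cycle rank at most $CN/\ln(n/N)+o(n)$.

\begin{lemma}\label{sparse}
With high probability the graph is sparse, both in the configuration model and in the planted model.
\end{lemma}
\begin{proof}
It suffices to consider subgraphs of minimum degree at least two. Suppose that one has $N$ edges, $b$ components and cycle rank $j\ge C_2N/\ln(n/N)+\zeta n$, where $\zeta>0$ is fixed and $C_2$ is large. Every component contains a cycle, so $b\le N/\ln(n/N)+o(n)\le j/2$.

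In the planted model, the edges whose states have probability below $\exp(-L^{1.05})$ form a forest after $o(n)$ deletions, by Lemma \ref{rare}(c). Choose a spanning forest of the subgraph that contains all but $o(n)$ of its edges of this kind. Within a state of multiplicity $m$, any $i$ prescribed pairs occur with probability at most $(C/m)^i$. Sum over the roots, the shape and embedding of the forest, and the $j$ closing edges. The expected number of subgraphs is at most
\[
e^{o(n)}\,C^N\,\frac{n^b}{b!}\Big(\frac{Cj\exp(L^{1.05})}{n}\Big)^j\le e^{o(n)}C^N(N/n)^{j/4}.
\]
This is exponentially small in $n$. In the configuration model the same count applies with a single state.
\end{proof}

\begin{lemma}\label{aval}
In a sparse graph, declare some vertices bad. Let $D$ be a set of at most $n\exp(-L^{1.08})$ directed edges, and let $m\le c\ln(n/|D|)$ with $c$ sufficiently small. Suppose that each $e\in D$ ends a nonbacktracking path of at most $m$ edges of $D$, whose first edge has either a bad tail or all $k$ preceding edges in $D$. Then $|D|\le Ck^{2m}(\#\mathrm{bad}+o(n))$.
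\end{lemma}
\begin{proof}
In the undirected graph underlying $D$, repeatedly delete vertices of degree at most one that are not bad. Call the result $H$. A vertex of $H$ is \emph{special} if it is bad or has degree at least three.

Each edge of $D$ can be continued backwards in $D$, either forever or until a bad vertex. If the $k\ge2$ edges preceding some edge are all in $D$, then their continuations survive in $H$. A second such branching on one of these continuations has degree $d$ in $H$. So every edge of $D$ is within distance $2m$ of a special vertex, and for edges of $H$ the connecting path lies in $H$. Therefore $|D|\le Ck^{2m}\#\mathrm{special}$, and $H$ has at most $Cm\,\#\mathrm{special}$ edges.

By sparsity, the cycle rank of $H$ is at most $\frac14\#\mathrm{special}+o(n)$. By the degree sum it is at least $\frac12\#\mathrm{special}-\frac32\#\mathrm{bad}$. Hence $\#\mathrm{special}\le6\,\#\mathrm{bad}+o(n)$.
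\end{proof}

\subsection{Greedy algorithm}

On a rooted tree, the warning rule is the classical greedy algorithm for distance domination \cite{S}. One works from the leaves and places a point only when an uncovered vertex is $L$ levels below. The new points are the vertices that send $L$ to their parents. This lets us pass between dominating sets and warning fields.

\begin{proposition}\label{coarse}
Let $S$ be a minimum dominating set of a sparse graph, and suppose that $S$ is standard. Then there is a field $X$ with $o(n)$ defective vertices and $E(X)\le|S|+o(n)$, which differs from the field of $S$ on at most $\eps n$ edges.
\end{proposition}
\begin{proof}
Start from the field $X_0$ of $S$, and obtain $X_1,X_2,\dots$ by applying the warning rule in parallel. Put $g_0=0$ and
\[
g_{m+1}(i\to j)=\sum_{l\in\partial i\setminus j}g_m(l\to i)+\one\{i\in S\}-\one\{X_{m+1}(i\to j)=L\}.
\]
If the greedy algorithm replaces $S$ in the top $m$ levels of the branch of $e$, it saves $g_m(e)$ points and produces the message $X_m(e)$. Put $y_m=X_m+(2L+1)g_m$. Then
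\begin{equation}\label{lift}
y_{m+1}(i\to j)=\mx_lX_m(l\to i)-1+(2L+1)\Big(\one\{i\in S\}+\sum_lg_m(l\to i)\Big).
\end{equation}
The right side is nondecreasing in each $y_m(l\to i)$. Indeed, a unit increase either raises a message, or turns $L$ into $-L$ and raises $g$ by one. Since $y_1\ge y_0$, the sequence $y_m$ is nondecreasing.

For a vertex $v$ and an edge $e$ define, at time $m$,
\begin{align*}
\Gamma_v&=\sum_{l\in\partial v}g_m(l\to v)+\one\{v\in S\}-\one\{\mx_lX_m(l\to v)\le0\},\\
\Gamma_e&=g_m(e)+g_m(\bar e)-\one\{X_m(e)+X_m(\bar e)<0\}=\Big\lfloor\frac{y_m(e)+y_m(\bar e)}{2L+1}\Big\rfloor .
\end{align*}
One obtains $\Gamma_v$ by taking the right side of \eqref{lift} over all $d$ inputs, dividing by $2L+1$ and rounding down. So $\Gamma_v$ is nondecreasing in $m$, and hence nonnegative.

Suppose that the ball of radius $m+3L$ around $e$ is a tree. Run the greedy algorithm on both sides of $e$, and add a point at $e$ if the two messages have negative sum. This gives a dominating set of size $|S|-\Gamma_e$, so $\Gamma_e\le0$. For fixed $m$ we obtain
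\[
|S|-E(X_m)=\sum_v\Gamma_v-\sum_e\Gamma_e\ge-o(n).
\]
On these edges also $y_m(e)\le3L$, so each message changes at most $4L$ times. Among the first $m_0$ steps, one therefore changes at most $4Ldn/m_0+o(n)$ messages. Take $X$ to be the field before that step, and let $m_0\to\infty$ slowly.

It remains to bound the set $D_m$ of edges that have changed by time $m$. Declare the free vertices of $X_0$ bad; there are at most $\eps n$ of them. The proof of (T) applies with $X=X_0$, if the time index of $X'$ drops by one at each step back. So $D_m$ satisfies the path condition of Lemma \ref{aval}, with length $4L+2$. Also $|D_{m+1}|\le d(|D_m|+\#\mathrm{bad})$. By induction, Lemma \ref{aval} applies at every time, and $|D_m|\le C^L(\#\mathrm{bad}+o(n))$.
\end{proof}

\begin{proposition}\label{planted}
With high probability, the field $X$ of the planted model has the following properties.

(a) The graph has a dominating set of size at most $e_*n+o(n)$.

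(b) Every warning field that differs from $X$ on at most $n\exp(-L^{1.09})$ edges differs from it on $o(n)$ edges.
\end{proposition}
\begin{proof}
(a) Consider the components of the set of vertices within distance $3L$ of a free vertex. In the tree chain they are finite, by Lemma \ref{rare}(c). So in the graph, apart from components with $o(n)$ vertices in total, they are induced trees. Occupy the exceptional components entirely. Outside the components, occupy the strong vertices.

In each tree $T$ choose a root. Occupy the vertices that send $L$ towards the root, and occupy the root if its inputs have $\mx\le0$. By \eqref{id}, the number of points placed equals the contribution of $T$ to $E(X)$. Keep the messages directed towards the root, and recompute the others by (R1) and (R2). The positivity condition in (R2) holds at the root and propagates outwards. By Lemma \ref{trace}, the new messages differ from $X$ only within distance $2L+1$ of a free vertex. So the messages leaving $T$ are unchanged. We obtain a dominating set of size $E(X)+o(n)=e_*n+o(n)$.

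(b) Let $D$ be the set of differing edges, and suppose $|D|\ge\zeta n$ for a fixed $\zeta>0$. Put $m=\lfloor c\ln(n/|D|)\rfloor$, which takes boundedly many values. Apply (T) repeatedly to an edge of $D$. Within $m$ steps we either reach a strong vertex with $k$ differing inputs, or follow a path that contains $cm/L$ spread free vertices. Declare the endpoints of all paths of the second kind bad. By Lemma \ref{rare}(b), their density is at most $C^m\eps^{cm/L}+o(1)$. Lemma \ref{aval} now gives $|D|/n\le e^{-cLm}+o(1)$. For large $L$ this contradicts the choice of $m$.
\end{proof}

\section{One-step replica symmetry breaking}

Lemma \ref{comp} computes the moments of the cluster model up to a negligible error in the exponent. We now remove that error. In the next proposition and its proof, $\hat\mu$ and $\hat\pi$ refer either to one replica or to two independent replicas.

\begin{proposition}\label{exact}
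Consider fields, or pairs of fields, on sparse graphs, with $o(n)$ defective vertices and with edge law within a negligible distance of $\hat\pi$. Their expected total weight is at most $e^{o(n)}$.
\end{proposition}
\begin{proof}
Put $A=L^{7/4}$ and $s_*=L-\lceil\frac14\log_kL\rceil$. A one-replica state $(t,s)$ is \emph{low} if $t+s\ge0$ and $|t|,|s|\le s_*$. It is \emph{typical} if it is low or tight. A two-replica state is typical if both its coordinates are. All other states are \emph{rare}. By \eqref{logq}, each typical state has probability at least $e^{-CA}$, and the rare states have total probability at most $e^{-cA}$. Every state has probability at least $e^{-CL^2}$.

Cutting all typical edges splits a field into \emph{pieces}. By Lemma \ref{rare}(c), the pieces of the tree chain are finite. For a finite tree $T$ of stars with labelled half-edges, let
\[
p_T=\frac1{|\mathrm{Aut}\,T|}\prod_{v\in T}\hat\mu(v)\Big/\prod_{e\in T}\big(d\,\hat\pi(e)\big).
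\]
This is the density per vertex of copies of $T$ in the tree chain. Unless stated otherwise, sums over $T$ run over pieces and sums over $\tau$ run over typical states.

Let $\psi$ and $a$ be functions of typical states with $\psi(\bar\tau)=\psi(\tau)$ and $a(\bar\tau)=-a(\tau)$, and let $\gamma$ be real. Define
\begin{gather*}
g(T)=\gamma|T|+\sum_{\text{typical half-edges of }T}(\psi+a),\\
\Psi(\psi,a,\gamma)=\sum_Tp_T\big(e^{g(T)}-1\big)-\gamma-\frac d2\sum_\tau\hat\pi(\tau)\big(e^{2\psi(\tau)}-1\big).
\end{gather*}
Take the arguments to be at most $e^{-A}$ in absolute value. By Lemma \ref{rare}(c), $\Psi$ is smooth there, and its derivatives up to order four are at most $e^{CA}$. Both $\Psi$ and its gradient vanish at the origin.

\emph{Step 1: counting.} We claim that the fields with edge law $\pi'=\hat\pi e^{2\psi}$ on the typical states have expected total weight at most $\exp[n\Psi(\psi,a,\gamma)+o(n)]$, for all such $a$ and $\gamma$.

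Put $D(u|v)=u\ln(u/v)-u+v$. Suppose first that there are no defects and that all pieces are trees, with $N_T$ pieces of type $T$. Apply Stirling's formula to $n!$, to $(dn-1)!!$ and to the matchings of the typical half-edges. Using $\sum_Tp_T=1-\frac d2\hat\pi(\text{rare})$, we find that the expected weight is
\begin{equation}\label{count}
\exp\Big[\frac{dn}2\sum_\tau D\big(\pi'(\tau)|\hat\pi(\tau)\big)+o(n)\Big]\prod_Te^{-np_T}\frac{(np_T)^{N_T}}{N_T!}.
\end{equation}
Multiply by $\exp[\sum_TN_Tg(T)-dn\langle\psi,\pi'\rangle-\gamma n]=1$ and sum freely over the $N_T$. The result is the claimed bound.

In general, delete the defective vertices, at a cost $e^{o(n)}$. Let $j$ be the cycle rank of the remaining rare edges, and cut $j$ of them so that all pieces become trees. Call the loose rare half-edges \emph{stubs}. Formula \eqref{count} remains an upper bound after two changes. It gains a factor $(np_T)^{N_T}/N_T!$ for each type of tree with stubs, and a factor $e^{CL^2j}$ for restoring the $j$ edges.

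Let the $2$-core of the rare edges have $N$ edges. Then $N\le ne^{-cA}$, so sparsity gives $j\le CN/A+o(n)$. After the cuts, the core consists of at most $4j$ paths whose inner vertices have degree two. Choosing vertices $12L$ apart on these paths gives
\[
\sum_{T\text{ with stubs}}N_T\spr(T)\ge\frac N{12L}-Cj\ge\frac{cAj}L-o(n).
\]
So, at a cost $e^{o(n)}$, we may replace $e^{CL^2j}$ by a factor $\exp[CL^{5/4}\spr(T)-L^2\,\#\text{stubs}(T)]$ for each tree with stubs.

Let $T_o$ be the piece of the origin in the tree chain. A subtree of $T_o$ that contains the origin is determined by its stubs. Hence
\[
\sum_{T\text{ with stubs}}p_T\,e^{g(T)+CL^{5/4}\spr(T)-L^2\#\text{stubs}(T)}
\le\E\exp\big[Ce^{-A}|T_o|+CL^{5/4}\spr(T_o)\big],
\]
which is finite by Lemma \ref{rare}(c). For fixed $m$, only $o(n)$ trees with stubs have fewer than $m$ vertices, since each comes from a short cycle or a defect. They contribute a factor $e^{o(n)}$. The larger trees contribute the exponential of $n$ times a tail of the convergent series. Letting $m\to\infty$ proves the claim.

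\emph{Step 2: the Hessian in $(a,\gamma)$ at the origin is at least $e^{-CA}$.} Set $\psi=0$ and $\Sigma^2=\sum_Tp_Tg(T)^2$. Write $u\sim v$ when $|u-v|\le e^{CA}\Sigma$. We must show that $a\sim0$ and $\gamma\sim0$.

Suppose that $(t,s)$ and $(t,\tilde s)$ are both typical. Couple the two branches as in Lemma \ref{rare}(a). In each, sum $g(T)$ over the pieces that meet the top $6L$ levels. When the coupling succeeds, these pieces cover the same vertices and have the same lower boundary. The inner edges cancel by antisymmetry. So the two sums differ by $\pm(a(t,s)-a(t,\tilde s))$. Each sum has expected absolute value at most $e^{CA}\E|g(T_o)|$, which is at most $e^{CA}\Sigma$ by the Cauchy--Schwarz inequality. Hence $a(t,s)\sim a(t,\tilde s)$. By antisymmetry we may change $t$ in the same way.

The moves $(t,s)\to(t,s_*)\to(1,s_*)\to(1,1)$ show that, up to $\sim$, the function $a$ does not depend on a low coordinate. As $a$ vanishes when $\tau=\bar\tau$, we get $a\sim0$ on the states whose coordinates are all low.

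Now use the stars with inputs $(1,\dots,1)$, with inputs $(t,1-t,\dots,1-t)$ for $t>s_*$, and with inputs $(-L,\dots,-L)$. By \eqref{logq}, each has probability at least $C^{-L}$. All their states are typical, and every tight state that is not low occurs in one of them. Each of these stars, or each pair of them, is a piece, so $\gamma+\sum_ia(\tau_i)\sim0$ on it.

The first star gives $\gamma\sim0$. The second reduces a coordinate $(t,-t)$ to $(1-t,t-1)$. If there is another coordinate and it is low, replace it by $(1,0)$ and use the first star for it. Antisymmetry and induction on $t$ then give $a\sim0$ whenever at most one coordinate is not low. A second induction, with any suitable listed star for the other coordinate, gives $a\sim0$ everywhere. There are $O(\ln L)$ steps, and each loses a bounded factor.

\emph{Step 3: the sign of $\Psi$.} By Step 2 and the implicit function theorem, for $\|\psi\|\le e^{-CA}$ the function $\Psi$ has a critical point in $(a,\gamma)$ that depends smoothly on $\psi$ and vanishes with it. Let $\Psi_0(\psi)$ be the critical value. The function $\Psi_0$ and its gradient vanish at $0$, and its third derivatives are at most $e^{CA}$.

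At the critical point, the piece densities $p_Te^{g(T)}$ have total volume one. They give frequencies $\pi''$ of typical states that are invariant under reversal. By \eqref{count}, the fields with these piece densities have expected total weight with exponent
\[
\frac d2\sum_\tau D(\pi''|\hat\pi)-\sum_TD\big(p_Te^{g(T)}|p_T\big)=\Psi_0(\psi)+\frac d2\sum_\tau D\big(\pi''|\hat\pi e^{2\psi}\big).
\]
Here we discard very large pieces and round the counts. This creates an arbitrarily small fraction of defective vertices and changes the exponent arbitrarily little.

By the Cauchy--Schwarz inequality, the density of free vertices in these fields is negligible. Their star law is within $e^{-cA}$ of $\hat\mu$. So Lemma \ref{comp} applies, and
\[
\Psi_0(\psi)\le\eps-C^{-L}\|\pi''-\hat\pi\|^2-c\|\pi''-\hat\pi e^{2\psi}\|^2\le\eps-e^{-CA}\|\psi\|^2 ,
\]
where the norms run over typical states. Evaluate this on the sphere $\|\psi\|=e^{-C_3A}$, with $C_3$ large. Both $\eps$ and the cubic Taylor remainder are much smaller there than the quadratic term. So the Hessian of $\Psi_0$ at $0$ is at most $-e^{-CA}$. It follows that $\Psi_0(\psi)\le0$ for every negligible $\psi$. There are polynomially many edge laws, so Step 1 finishes the proof.
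\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The estimates \eqref{asym} were proved in Section 2.

\emph{Lower bound.} By Proposition \ref{growth} and \eqref{zero}, with high probability every dominating set with density between $(x-0.01)/B$ and $e_*$ is standard. There is then no smaller dominating set, since it could be enlarged to a nonstandard one in this range.

Fix $\zeta>0$ and suppose that $\gamma_L\le(e_*-\zeta)n$. Lemma \ref{sparse} and Proposition \ref{coarse} give a field of the kind counted in Proposition \ref{exact}. By \eqref{zero}, its weight is at least $\exp[\hat\beta\zeta n-o(n)]$. By Markov's inequality this event has probability $o(1)$.

\emph{Upper bound.} Fix realizable counts of warning stars with law $\hat\mu+o(1)$. The star laws form a rational polytope, so such counts exist after $n$ is changed by $o(n)$. This changes $\E\gamma_L$ by $o(n)$. Each field with these counts has weight $e^{o(n)}$, by \eqref{zero}. By Stirling's formula their expected number is $e^{o(n)}$.

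Let $\mathcal N$ count those fields $X$ for which the graph is sparse, both conclusions of Proposition \ref{planted} hold, and $S(X)$ is not one of the sets counted in Proposition \ref{ogp}. The first two conditions hold with high probability in the planted model. By Lemma \ref{comp} and Proposition \ref{ogp}, the last one removes an exponentially small expected number of fields. So $\E\mathcal N=e^{o(n)}$.

Let $X,X'$ be two counted fields. There are two cases.
\begin{itemize}
\item If $|S(X')\setminus S(X)|<\delta_0\rho n$, the fields differ on at most $(C^L\delta_0+\eps)n$ edges. By Proposition \ref{planted}(b) they differ on $o(n)$ edges. So there are $e^{o(n)}$ choices of $X'$ given $X$.
\item Otherwise $|S(X')\setminus S(X)|>0.6\rho n$, and the law of the pair of sets lies in $\mathcal D$. By Lemma \ref{comp}, the pairs whose edge law is not within a negligible distance of $\hat\pi\otimes\hat\pi$ have exponentially small expected number. By Proposition \ref{exact}, the others have expected number at most $e^{o(n)}$.
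\end{itemize}
Hence $\E\mathcal N^2\le e^{o(n)}$, and $\Pp(\mathcal N>0)\ge e^{-o(n)}$. By Proposition \ref{planted}(a),
\[
\Pp\big(\gamma_L\le e_*n+o(n)\big)\ge e^{-o(n)} .
\]
A switching changes $\gamma_L$ by at most four. Azuma's inequality therefore gives $\gamma_L\le e_*n+o(n)$ with high probability.
\end{proof}

\section{Discussion}

We have determined the ground state energy density of the $L$-distance dominating set problem on random regular graphs, for every degree $d\ge3$ and all sufficiently large $L$. In this range the zero entropy method of \cite{H20} is never exact. Its error, however, is smaller than every power of $1/B$. The reason is visible in the messages. A typical point is the only cover of about $\ln^2B$ vertices, and it can move to a neighbour only if a fraction $1-2/d$ of these constraints is absent.

Section 2.2 holds for all $d\ge3$ and $L\ge1$. It shows that the homogeneous BP equation has one positive solution at each temperature. The recursion \eqref{ab} computes that solution in $L$ steps from the parameter $p$, so neither damping nor energy clamping is needed to trace the RS curve.

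We have not made $L_0(d)$ explicit, and we do not claim that the 1RSB formula is exact for the small values of $L$ tabulated in \cite{H20}. The proof gives no efficient algorithm. It also leaves open the corresponding problem on Erd\H{o}s--R\'enyi graphs, where the volumes of the balls fluctuate.

\end{document}
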